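# Uniform null-controllability of incompressible tangential transport-diffusion equations: the worst-case time is of order $\varepsilon^{-2}$ in even dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null-controllability cost of a transport-diffusion equation with viscosity $\varepsilon$ and Neumann conditions, for Lipschitz velocities that are divergence free and tangent to the boundary. A Carleman estimate of Et-tahri, Bárcena-Petisco, Boutaayamou and Maniar bounds this cost by $\exp(C/\varepsilon)$ for times $T\ge1$, and leads to a bounded cost in time $C\varepsilon^{-2}$. We show that both orders are optimal, by constructing smooth time-dependent velocities, uniformly Lipschitz in $\varepsilon$, for which the cost exceeds $\exp(c/\varepsilon)$ until time $c\varepsilon^{-2}$. We also construct one smooth velocity, independent of $\varepsilon$, for which the cost at time $c\varepsilon^{-2}$ blows up along a sequence of viscosities. The lower bounds hold in every bounded $C^2$ domain of even dimension, for every control region compactly contained in it. In odd dimensions they require two parallel flat pieces of boundary.

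## 1. Introduction and main results

A substance carried by an incompressible fluid in a closed container obeys a transport-diffusion equation whose velocity is divergence free and tangential. Stirring is usually expected to help diffusion. We determine how much it can delay controllability.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected $C^2$ domain with boundary $\Gamma$ and outward normal $\mathbf n$. Let $\omega\subset\subset\Omega$ be open and nonempty, and put $\omega_T=\omega\times(0,T)$. We consider

$$\partial_ty-\varepsilon\Delta y+\mathbf B(x,t)\cdot\nabla y=u\mathbf 1_\omega\ \text{ in }\Omega\times(0,T),\qquad \partial_{\mathbf n}y=0\ \text{ on }\Gamma\times(0,T).\tag{1.1}$$

For $M>0$, the velocity is taken in the class

$$\mathcal B_M=\{\mathbf B\in W^{1,\infty}(\Omega\times(0,\infty))^d:\ \nabla\cdot\mathbf B=0,\ \ \mathbf B\cdot\mathbf n=0\text{ on }\Gamma,\ \ \|\mathbf B\|_{W^{1,\infty}}\le M\}.$$

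The adjoint system is then

$$\partial_t\varphi+\varepsilon\Delta\varphi+\mathbf B\cdot\nabla\varphi=0,\qquad\partial_{\mathbf n}\varphi=0,\qquad\varphi(T)=\varphi_T.\tag{1.2}$$

**Definition.** The cost of null-controllability of (1.1) is

$$\mathcal K(\varepsilon,T,\mathbf B)=\sup_{\varphi_T\in L^2(\Omega)\setminus\{0\}}\frac{\|\varphi(0)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega_T)}}.$$

By duality, it is the smallest constant such that every $y_0\in L^2(\Omega)$ can be driven to zero at time $T$ with $\|u\|_{L^2(\omega_T)}\le\mathcal K\|y_0\|_{L^2(\Omega)}$. It is nonincreasing in $T$.

We ask how large $T$ must be, as a function of $\varepsilon$, for the cost to stay bounded. For a fluid at rest, scaling gives $\mathcal K(\varepsilon,T,0)=\sqrt\varepsilon\,\mathcal K(1,\varepsilon T,0)$, so $T=\varepsilon^{-1}$ suffices.

Our lower bounds use the following condition.

**(G)** Either $d$ is even, or, in some orthonormal coordinates, there are an open ball $D\subset\mathbb R^{d-1}$ and numbers $z_-<z_+$ with $D\times(z_-,z_+)\subset\Omega\setminus\overline\omega$ and $D\times\{z_-,z_+\}\subset\Gamma$.

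**Theorem 1.1.** *Let $M>0$. There are constants $C,c,\varepsilon_0>0$, depending only on $\Omega,\omega,M$, with the following properties.*

1. *For all $\varepsilon\in(0,1)$ and $\mathbf B\in\mathcal B_M$,*
$$\mathcal K(\varepsilon,T,\mathbf B)\le e^{C/\varepsilon}\ \text{ if }T\ge1,\qquad \mathcal K(\varepsilon,T,\mathbf B)\le CT^{-1/2}\ \text{ if }T\ge C\varepsilon^{-2}.$$
2. *If (G) holds, then for each $\varepsilon\in(0,\varepsilon_0)$ there is a smooth $\mathbf B_\varepsilon\in\mathcal B_M$ such that*
$$\mathcal K(\varepsilon,T,\mathbf B_\varepsilon)\ge e^{c/\varepsilon}\qquad\text{for all }0<T\le c\varepsilon^{-2}.$$

Part 1 is a short consequence of the Carleman estimate of [3], and the new result is part 2. Under (G), the largest cost over $\mathcal B_M$ therefore has logarithm of order $1/\varepsilon$ on the whole range $1\le T\le c\varepsilon^{-2}$. For $T\ge C\varepsilon^{-2}$ the cost is of order $T^{-1/2}$, since $\varphi=1$ gives a matching lower bound.

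The time $\varepsilon^{-2}$ can also be necessary for a velocity that does not depend on $\varepsilon$.

**Theorem 1.2.** *Assume (G) and let $M>0$. There are smooth fields $\mathbf B,\mathbf B_0\in\mathcal B_M$, with $\mathbf B_0$ independent of $t$, a constant $c>0$ and a sequence $\varepsilon_n\to0$ such that:*

1. *the difference $\mathbf B-\mathbf B_0$ and each of its derivatives are $O(t^{-N})$ as $t\to\infty$, for every $N$, uniformly in $x$;*
2. *for all $n$ and all $0<T\le c\varepsilon_n^{-2}$,*
$$\mathcal K(\varepsilon_n,T,\mathbf B)\ge\exp\Big(\frac1{\varepsilon_n|\log\varepsilon_n|}\Big).$$

In the plane, $\mathbf B_0$ is a circular flow, whose centre can be any point of $\Omega\setminus\overline\omega$. The next result shows that the rapidly decaying perturbation matters. We write $x^\perp=(-x_2,x_1)$.

**Proposition 1.3.** *Let $\Omega$ be a disc centred at $0$, let $\omega$ be rotation invariant, and let $\mathbf B_0=V(|x|)x^\perp$ with $V$ smooth. Then $\mathcal K(\varepsilon,T,\mathbf B_0)\le C$ for $\varepsilon\in(0,1)$ and $T\ge C\varepsilon^{-5/3}$, with $C$ independent of $\varepsilon$ and $T$.*

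**Example.** Let $\Omega$ be a disc and $\omega\subset\subset\Omega$ a concentric annulus. Centre the construction of Theorem 1.2 at the origin. At time $C\varepsilon_n^{-5/3}$ the cost is bounded for $\mathbf B_0$ and tends to infinity for $\mathbf B$.

The study of control costs for vanishing viscosity was started by Coron and Guerrero [1], and the exact times in their one-dimensional problem were found by Koike and Laheurte [10]. For Dirichlet conditions, Guerrero and Lebeau [8] proved that the cost is bounded in large time under a flushing condition on the trajectories. They also proved exponential growth, for fixed $T$, when a trajectory stays in the domain and avoids the control region.

Et-tahri, Bárcena-Petisco, Boutaayamou and Maniar [3] considered Neumann conditions and tangential velocities. They obtained an observability constant $\exp(C(1+1/T)/\varepsilon)$, up to a factor independent of $\varepsilon$, and an exponential lower bound for small $T$. In their later version [4, Remark 2] they point out that $\Gamma$ is invariant under a tangential flow, so that their flushing condition cannot hold for $\omega\subset\subset\Omega$. This is our reason for letting $T$ depend on $\varepsilon$. The lower bounds of [3, 4, 8] do not cover that regime. Laurent and Léautaud [11] obtain lower bounds in large time from localized eigenfunctions of gradient flows, but the only gradient field in $\mathcal B_M$ is zero. We know of no earlier determination of the worst-case time for incompressible velocities.

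We construct a solution that decays like $e^{-C\varepsilon t}$ and is confined up to an error $e^{-c/\varepsilon}$. It lives in a disc of fluid at rest, surrounded by a differential rotation. Near the circle where it corotates with the fluid, a wave of angular frequency $2m$ can decay outwards more slowly than a wave of frequency $m$. It then takes over from that wave within an annulus of width $O(\varepsilon m+\varepsilon^{1/4})$. These widths have a bounded sum over $m=1,2,4,\dots,c/\varepsilon$.

Such exchanges of modes go back to the counterexamples to unique continuation of Cohen and Pliś (see [9]) and to Meshkov [12]. Meshkov's example was applied to observability constants in [5]. Rowan [13] uses transfers between modes by incompressible flows to produce fast decay in time. Our difficulty is that the cut-off errors must be absorbed, with accuracy $e^{-1/\varepsilon}$, by a real divergence-free velocity. We do this with Gromov's method of algebraic solvability [7, Section 2.3.8], used in control theory by Coron and Lissy [2], followed by a finite iteration.

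Section 2 collects preliminary estimates. Section 3 studies the modes of a circular flow, Section 4 shows how to switch a mode on or off, and Section 5 assembles the confined solution. The main results are proved in Section 6, and Section 7 lists open problems.

## 2. Some preliminary results on the adjoint system

Here $\mathbf B\in\mathcal B_M$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The transport term is skew-symmetric. Hence a solution of (1.2) with a right-hand side $f$ satisfies

$$\|\varphi(t)\|\le\|\varphi(T)\|+\int_t^T\|f(t')\|\,dt'.\tag{2.1}$$

If $f=0$, the mean $\bar\varphi$ is constant. The Poincaré inequality then gives $c_\Omega>0$ such that

$$\|\varphi(t)-\bar\varphi\|\le e^{-c_\Omega\varepsilon(t'-t)}\|\varphi(t')\|,\qquad t\le t'.\tag{2.2}$$

We need a simple case of the Agmon inequalities of [3, 8].

**Lemma 2.1.** *Suppose that $\mathbf B$ and $\varphi(t_0)$ vanish outside a set $\mathcal C\subset\Omega$ with $d_0=\operatorname{dist}(\mathcal C,\omega)>0$. Then the solution of (1.2) satisfies*

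$$\|\varphi(t)\|_{L^2(\omega)}\le\exp\Big(-\frac{d_0^2}{4\varepsilon t_0}\Big)\|\varphi(t_0)\|,\qquad0\le t\le t_0.$$

*Proof.* Let $\Theta=\operatorname{dist}(\cdot,\mathcal C)$ and multiply the equation by $e^{2k\Theta}\varphi$. The transport term integrates to zero, because $\Theta=0$ wherever $\mathbf B\ne0$. Since $|\nabla\Theta|\le1$,

$$-\tfrac12\tfrac{d}{dt}\|e^{k\Theta}\varphi\|^2=-\varepsilon\int_\Omega e^{2k\Theta}\big(|\nabla\varphi|^2+2k\varphi\nabla\Theta\cdot\nabla\varphi\big)\le\varepsilon k^2\|e^{k\Theta}\varphi\|^2.$$

Apply Gronwall's lemma and choose $k=d_0/(2\varepsilon t_0)$. ∎

The Carleman estimate of [3, Section 6], taken with $T=1$, contains the following statement. There are weights $\alpha,\xi$ such that $t(1-t)\alpha$ and $t(1-t)\xi$ lie between positive constants, and

$$\int_{\Omega\times(0,1)}e^{-2s\alpha}\xi^3|\varphi|^2\le C\int_{\omega\times(0,1)}e^{-2s\alpha}\xi^3|\varphi|^2$$

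for all $\varepsilon\in(0,1)$, all $s\ge s_1(1+M)/\varepsilon$ and all solutions of (1.2). The weights and constants depend only on $\Omega$ and $\omega$.

The function $e^{-2s\alpha}\xi^3$ is bounded above, and is at least $ce^{-Cs}$ for $1/4\le t\le3/4$. Together with (2.1), this gives

$$\mathcal K(\varepsilon,1,\mathbf B)\le e^{C_1/\varepsilon},\qquad C_1=C_1(\Omega,\omega,M).\tag{2.3}$$

This estimate is used only for part 1 of Theorem 1.1.

## 3. Modes of a circular flow

In Sections 3–5 we work in $\mathbb R^2$ and $\varepsilon$ is small. All constants are independent of $\varepsilon$ and of the modes considered. We write

$$x=e^\rho(\cos\theta,\sin\theta),\qquad\nabla^\perp=(-\partial_2,\partial_1),\qquad\{H,\psi\}=\nabla^\perp H\cdot\nabla\psi.$$

Fix a smooth radial function $V$ such that $V=0$ for $\rho\le0$ and for $\rho\ge4$, $V>0$ for $0<\rho\le3$, and $V=\rho$ for $1/2\le\rho\le7/2$. The field $Vx^\perp$ is divergence free, and $Vx^\perp\cdot\nabla=V\partial_\theta$. Set

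$$L=\partial_t+V\partial_\theta-\varepsilon\Delta-\varepsilon\mu,$$

where $\mu>0$ is chosen in Lemma 3.1.

A *mode* is a nonzero solution of $Lw=0$ of the form $w=U(\rho)e^{i(m\theta+\tau t)}$, with $m\ge1$ an integer and $\tau$ real. With $\sigma=(\tau+mV)/\varepsilon$, the equation reads $\Delta w=(i\sigma-\mu)w$, that is,

$$U''=QU,\qquad Q=m^2+e^{2\rho}(i\sigma-\mu).\tag{3.1}$$

### 3.1. The first mode

Let $\sqrt{\nu_*}$ be the first positive zero of the Bessel function $J_1$, and let $p_*=(1+3ie^6/\varepsilon)^{1/2}$. Square roots are principal.

**Lemma 3.1.** *There are complex numbers $\nu=\nu_\varepsilon\to\nu_*$ with the following property. For $\mu=\operatorname{Re}\nu$ and $\tau_0=-\varepsilon\operatorname{Im}\nu$, there is a smooth mode $w_0=U_0(\rho)e^{i(\theta+\tau_0t)}$ on $|x|\le e^3$ such that*

$$|U_0|\le C,\qquad U_0=J_1(\sqrt\nu\,|x|)\ \text{ for }|x|\le1,\qquad U_0'(3)=-p_*U_0(3).$$

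*Proof.* For $|\nu-\nu_*|<1$, let $U$ solve

$$U''=\big(1+e^{2\rho}(iV/\varepsilon-\nu)\big)U\ \text{ on }[0,3],\qquad U(3)=1,\quad U'(3)=-p_*.$$

It is holomorphic in $\nu$. Multiplying by $\overline U$ and integrating gives

$$-U'(0)\overline{U(0)}=p_*+\int_0^3\Big(|U'|^2+(1-\nu e^{2\rho})|U|^2+\frac i\varepsilon e^{2\rho}V|U|^2\Big)d\rho.$$

Add the real and imaginary parts. Both parts of $p_*$ are positive, so

$$\sqrt2\,|U'(0)U(0)|\ge E_\varepsilon(U)-C\|U\|_\infty^2,\qquad E_\varepsilon(U)=\int_0^3\big(|U'|^2+\varepsilon^{-1}V|U|^2\big)d\rho.$$

The infimum of $E_\varepsilon$ over functions of supremum norm one tends to infinity as $\varepsilon\to0$. Otherwise, a sequence of such functions would be bounded in $H^1(0,3)$. A subsequence would converge uniformly to a function of norm one that vanishes on $(0,3]$, which is impossible.

Hence $\|U\|_\infty^2\le o(1)|U'(0)U(0)|$, uniformly in $\nu$. In particular, $U'(0)\neq0$ and $\|U\|_\infty\le o(1)|U'(0)|$. The holomorphic function

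$$J_1(\sqrt\nu)-\sqrt\nu\,J_1'(\sqrt\nu)\,U(0)/U'(0)$$

therefore converges uniformly to $J_1(\sqrt\nu)$. By Hurwitz's theorem it has a zero $\nu_\varepsilon\to\nu_*$.

For this $\nu$, set $U_0=J_1(\sqrt\nu e^\rho)$ for $\rho\le0$, and $U_0=\sqrt\nu J_1'(\sqrt\nu)U/U'(0)$ on $[0,3]$. The values and first derivatives agree at $\rho=0$, so $U_0$ solves (3.1) and has the stated properties. ∎

From now on $\mu$ has this value, so that $1\le\mu\le C$.

### 3.2. Decay of admissible modes

For a mode, write $\lambda=\sqrt Q$ and $p=p_1+ip_2=-U'/U$. Put $\eta=\varepsilon^{1/8}$.

**Definition.** Let $a\in[1,2]$. A mode is *admissible on $[a,3]$* if

$$m\le\varepsilon^{-1},\qquad\tau=-m\rho_*\ \text{ with }-1\le\rho_*\le a-\varepsilon^{1/4},\qquad|p(3)/\lambda(3)-1|\le\eta.$$

In that case $\sigma=m(\rho-\rho_*)/\varepsilon$ on $[a,3]$. The mode $w_0$ is admissible on $[1,3]$, because $|\tau_0|\le\varepsilon$ and $Q(3)=p_*^2+O(1)$.

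**Lemma 3.2.** *An admissible mode does not vanish on $[a,3]$. On this interval,*

$$\varepsilon^{-3/4}\le\sigma\le|\lambda|^2\le C\varepsilon^{-2},\qquad0<\sigma'\le\eta|\lambda|\sigma,\tag{3.2}$$

$$p=\lambda(1+O(\eta)),\qquad p'=O(\eta|\lambda|^2),\qquad p''=O(\eta|\lambda|^3),\qquad\tfrac12|\lambda|\le p_1\le2|\lambda|.\tag{3.3}$$

*Proof.* We have $\operatorname{Im}Q\ge\sigma\ge\varepsilon^{-3/4}$ and $\sigma'/\sigma\le\varepsilon^{-1/4}\le\eta|\lambda|$. This gives (3.2), as well as $Q'=O(\eta|\lambda|^3)$ and $|\lambda'|\le C_2\eta|\lambda|^2$. Since $\operatorname{Re}Q\ge-C$, we also have $\operatorname{Re}\lambda\ge\frac23|\lambda|$.

The function $p$ solves $p'=p^2-\lambda^2$. Thus $z=p/\lambda-1$ solves

$$z'=\lambda z(2+z)-\frac{\lambda'}\lambda(1+z).$$

Wherever $|z|\le1/3$, it follows that

$$\operatorname{Re}(\bar zz')\ge|\lambda||z|\big(|z|-2C_2\eta\big).$$

We have $|z(3)|\le\eta$, so $|z|$ cannot reach $(2C_2+1)\eta$ as $\rho$ decreases from $3$ to $a$. Hence $p$ stays finite, $U$ does not vanish, and $z=O(\eta)$. The remaining bounds follow from $p'=\lambda^2z(2+z)$ and $p''=2pp'-Q'$. ∎

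Since $(\log|U|)'=-p_1$, the amplitude of an admissible mode decreases with $\rho$.

## 4. Switching a mode with an incompressible perturbation

Let $w=g+ih$ be admissible on $[a,3]$, with $g,h$ real. Let $[\rho_1,\rho_1+\varepsilon]\subset[a,3]$, and define the layer and its middle third by

$$\Sigma=\{(x,t):\rho_1<\rho<\rho_1+\varepsilon,\ t\in\mathbb R\},\qquad\Sigma'=\{\rho_1+\tfrac\varepsilon3\le\rho\le\rho_1+\tfrac{2\varepsilon}3\}.$$

Normalize $|U(\rho_1)|=1$. By Lemma 3.2, $c\le|w|\le1$ on $\Sigma$.

We call a function on $\Sigma$ *tame* if, for some constant $N$, it extends holomorphically to the complex polydisc of radius $\varepsilon^N$ about each point of $\Sigma$, and is bounded there by $\varepsilon^{-N}$. Sums, products, derivatives, and real and imaginary parts of tame functions are tame. If $f$ is tame and $|f|\ge\varepsilon^C$ on $\Sigma$, then $1/f$ is tame, by Cauchy's estimate on a smaller polydisc.

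The functions $x$ and $V=\log|x|$ are tame, and so is $w$. Indeed, $m,|\tau|\le2/\varepsilon$ and $|U|+\varepsilon|U'|\le C$ on the layer. Equation (3.1) with $V=\rho$ has an entire coefficient, of size $O(\varepsilon^{-2})$ on bounded sets. Gronwall's lemma thus bounds $U$ on complex discs of radius $\varepsilon$.

### 4.1. The linearized equation

**Lemma 4.1.** *There are differential operators $\mathcal P,\mathcal H$ in $(x,t)$, of bounded order and with real tame coefficients, such that every smooth $F:\Sigma\to\mathbb R^2$ satisfies*

$$L(\mathcal PF)+\{\mathcal HF,g\}=-\nabla\cdot F.\tag{4.1}$$

*Proof.* **Step 1: Coordinates given by the mode.** We have

$$\{g,h\}=e^{-2\rho}\operatorname{Im}(\overline{\partial_\rho w}\,\partial_\theta w)=-e^{-2\rho}mp_1|w|^2,$$

so $|\{g,h\}|\ge c$. Thus $(g,h,t)$ are local coordinates on $\Sigma$. Their coordinate vector fields are

$$D_h=\frac{\{g,\cdot\}}{\{g,h\}},\qquad D_g=-\frac{\{h,\cdot\}}{\{g,h\}},\qquad D_t=\partial_t-(\partial_tg)D_g-(\partial_th)D_h.$$

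They are defined on all of $\Sigma$, commute, and have tame coefficients.

The formal adjoint of $L$ is given by $-L^*=\partial_t+V\partial_\theta+\varepsilon\Delta+\varepsilon\mu$. By the chain rule,

$$-L^*=\mathcal M+\mathcal ED_h,\qquad\mathcal M=D_t+\alpha D_g+\beta D_g^2+\varepsilon\mu,$$

where $\mathcal E$ is a first-order operator with tame coefficients. Using $Lg=0$ and $\Delta g=-\mu g-\sigma h$, we find

$$\alpha=(\partial_t+V\partial_\theta+\varepsilon\Delta)g=-\varepsilon\mu g-2\varepsilon\sigma h,$$

$$\beta=\varepsilon|\nabla g|^2=\varepsilon e^{-2\rho}\big((p_1g-p_2h)^2+m^2h^2\big).$$

**Step 2: A nonvanishing Wronskian.** A subscript $h$ denotes application of $D_h$. Differentiating $g^2+h^2=|U(\rho)|^2$ gives $\rho_h=-h/(p_1|w|^2)$. By (3.3), $\rho_h$ and $\rho_{hh}$ are $O(|\lambda|^{-1})$. Lemma 3.2 and $\sigma''=0$ then give, for $k=1,2$,

$$D_h^kp=O(\eta|\lambda|),\qquad D_h^k\sigma=O(\eta\sigma),\qquad D_h^ke^{-2\rho}=O(\eta).$$

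Also $m^2\le\operatorname{Re}Q+C\le2|\lambda|^2$. Consequently,

$$\alpha_h=-2\varepsilon\sigma(1+O(\eta)),\qquad\alpha_{hh}=O(\eta\varepsilon\sigma),$$

$$\beta_h=O(\varepsilon|\lambda|^2),\qquad\beta_{hh}=2\varepsilon e^{-2\rho}(p_2^2+m^2)+O(\eta\varepsilon|\lambda|^2).$$

Since $2(\operatorname{Im}\lambda)^2=|Q|-\operatorname{Re}Q\ge|\lambda|^2-m^2$, we have $p_2^2+m^2\ge|\lambda|^2/3$. Therefore

$$W=\alpha_h\beta_{hh}-\alpha_{hh}\beta_h\quad\text{satisfies}\quad|W|\ge c\varepsilon^2\sigma|\lambda|^2\ge c\varepsilon^2,$$

and $1/W$ is tame.

**Step 3: Elimination.** Let $\mathcal I$ be the set of operators $PL^*+P'D_h$, where $P,P'$ are differential operators of bounded order with real tame coefficients. It contains $\mathcal M$. It is stable under composition on the left with such operators, and under commutation with $D_h$. Hence it contains

$$[D_h,\mathcal M]=\alpha_hD_g+\beta_hD_g^2,\qquad[D_h,[D_h,\mathcal M]]=\alpha_{hh}D_g+\beta_{hh}D_g^2,$$

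and thus also

$$D_g=W^{-1}\big(\beta_{hh}[D_h,\mathcal M]-\beta_h[D_h,[D_h,\mathcal M]]\big).$$

Since $\partial_i=(\partial_ig)D_g+(\partial_ih)D_h$, we can write $\partial_i=P_iL^*+R_i\{g,\cdot\}$ for $i=1,2$, with operators $P_i,R_i$ of the same kind. The operator $\{g,\cdot\}$ is skew-symmetric. Taking formal adjoints gives (4.1), with $\mathcal PF=\sum_iP_i^*F_i$ and $\mathcal HF=\sum_iR_i^*F_i$. ∎

### 4.2. The nonlinear equation

Fix a Gevrey cut-off $\chi_0:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, with $|\chi_0^{(k)}|\le C^{k+1}(k!)^2$. Let $\chi$ be either $\chi_0((\rho-\rho_1)/\varepsilon)$ or $1-\chi_0((\rho-\rho_1)/\varepsilon)$. Put

$$\delta=\exp(-\varepsilon^{-1/8}/4).$$

**Proposition 4.2.** *Let $\tilde w$ be a second mode, admissible on an interval containing $[\rho_1,\rho_1+\varepsilon]$, with $|\tilde w|\le\delta|w|$ on $\Sigma$. There are real smooth functions $\psi,H$ on $\Sigma$ such that:*

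1. *$\psi=\operatorname{Re}(w+\chi\tilde w)$ and $H=0$ outside $\Sigma'$;*
2. *$|\psi|\le2$ and $|L\psi+\{H,\psi\}|\le e^{-1/\varepsilon}$;*
3. *for each $k$, $\|H\|_{C^k}\le\exp(-\varepsilon^{-1/9})$ once $\varepsilon$ is small enough in terms of $k$.*

*Proof.* **Step 1: A fixed-point formulation.** Set $q=\chi\operatorname{Re}\tilde w$, and let $\tilde m$ be the angular frequency of $\tilde w$. The field

$$F_*=x^\perp\operatorname{Re}\frac{L(\chi\tilde w)}{i\tilde m}$$

is supported in $\Sigma'$. It satisfies $\nabla\cdot F_*=Lq$, because $\nabla\cdot(x^\perp f)=\partial_\theta f$. Define

$$\mathcal G(F)=F_*+(q+\mathcal PF)\nabla^\perp\mathcal HF.$$

If $\psi=g+q+\mathcal PF$ and $H=\mathcal HF$, then (4.1) gives

$$L\psi+\{H,\psi\}=\nabla\cdot(\mathcal G(F)-F).\tag{4.2}$$

The map $\mathcal G$ preserves smoothness and support in $\Sigma'$. It loses derivatives, so we iterate it only finitely many times.

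**Step 2: Norms.** Let $k_*=\lfloor\varepsilon^{-2}\rfloor$. For $k\le k_*$ and a large constant $N\ge4$, put

$$|f|_k=\sup_\Sigma\sum_{|\gamma|\le k}\frac{\varepsilon^{N|\gamma|}}{\gamma!}|\partial_{x,t}^\gamma f|.$$

For vector fields we add the norms of the components. Leibniz's formula and the definition give

$$|f_1f_2|_k\le|f_1|_k|f_2|_k,\qquad|\partial f|_{k-1}\le k\varepsilon^{-N}|f|_k\le\varepsilon^{-N-2}|f|_k.$$

Only finitely many tame functions occur: $x$, $\tilde w/\delta$, and the coefficients of $L,\mathcal P,\mathcal H$. For $N$ large, Cauchy's estimates bound their norms by $\varepsilon^{-C}$.

For the function $\rho$, the terms with $\gamma\ne0$ have sum at most $C\varepsilon^N$. Composing Taylor expansions, we get

$$|\chi|_{k_*}\le\sum_{k\le k_*}\frac{C^{k+1}(k!)^2\varepsilon^{-k}}{k!}(C\varepsilon^N)^k\le C\sum_{k\ge0}(C\varepsilon^{N-3})^k\le C.$$

Let $s\ge2$ bound the orders of $\mathcal P$ and $\nabla\mathcal H$. There is then $\Lambda=\varepsilon^{-C}$ such that, for $s\le k\le k_*$,

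$$|q|_{k_*-s}+|F_*|_{k_*-s}\le\Lambda\delta,\qquad|\mathcal PF|_{k-s}+|\mathcal HF|_{k-s}+|\nabla\mathcal HF|_{k-s}\le\Lambda|F|_k.$$

**Step 3: Iteration.** If $|F|_k,|F'|_k\le2\Lambda\delta$, then

$$|\mathcal G(F)-\mathcal G(F')|_{k-s}\le5\Lambda^3\delta\,|F-F'|_k\le\tfrac14|F-F'|_k,$$

because $\delta$ is smaller than any power of $\varepsilon$. Set $F^0=0$ and $F^{j+1}=\mathcal G(F^j)$. By induction, as long as the indices are nonnegative,

$$|F^j|_{k_*-js}\le2\Lambda\delta,\qquad|F^{j+1}-F^j|_{k_*-(j+1)s}\le4^{-j}\Lambda\delta.$$

Stop at $j=\lceil1/\varepsilon\rceil$, for which $k_*-(j+1)s\ge1/\varepsilon$, and define $\psi,H$ from $F=F^j$. Property 1 holds by construction. By (4.2), the residual is at most $\varepsilon^{-N}4^{-j}\Lambda\delta\le e^{-1/\varepsilon}$. Finally,

$$|\mathcal PF|\le2\Lambda^2\delta,\qquad|\partial^\gamma H|\le2\gamma!\,\varepsilon^{-N|\gamma|}\Lambda^2\delta\quad\text{for }|\gamma|\le1/\varepsilon.$$

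This proves properties 2 and 3. ∎

**Remark.** The expression $L\psi+\{H,\psi\}$ is linear in $\psi$. Without the normalization of $w$, the proposition thus holds with both bounds in property 2 multiplied by $|U(\rho_1)|$.

## 5. Construction of a confined solution

**Proposition 5.1.** *For small $\varepsilon$ there are real smooth functions $\psi_\varepsilon,H_\varepsilon$ on $\mathbb R^2\times\mathbb R$, vanishing for $|x|\ge e^3$, such that:*

1. *$\psi_\varepsilon=\operatorname{Re}w_0$ and $H_\varepsilon=0$ for $|x|\le1$;*
2. *$|\psi_\varepsilon|\le C$ and $|L\psi_\varepsilon+\{H_\varepsilon,\psi_\varepsilon\}|\le e^{-c/\varepsilon}$;*
3. *for each $k$, $\|H_\varepsilon\|_{C^k}\le\exp(-\varepsilon^{-1/9})$ once $\varepsilon$ is small enough in terms of $k$.*

*Proof.* **Step 1: Choice of the modes.** Let $A=10^4$ and $m_j=2^j$. Let $j_*$ be the largest integer with $\varepsilon m_{j_*}\le1/(4A)$. Put

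$$\ell_j=\varepsilon m_j+\varepsilon^{1/4},\qquad a_0=1,\qquad a_j=a_{j-1}+A\ell_j,\qquad I_j=[a_j,a_j+\ell_j].$$

Then $a_j+\ell_j<a_{j+1}$. Since $j_*=O(|\log\varepsilon|)$,

$$a_{j_*}\le1+A\big(2\varepsilon m_{j_*}+j_*\varepsilon^{1/4}\big)\le2.$$

For $0\le j<j_*$, let $w_{j+1}$ be the mode with

$$m=m_{j+1},\qquad\rho_*=a_j-\ell_j,\qquad p(3)=\lambda(3).$$

It is admissible on $[a_j,3]$. Normalize it so that $|U_{j+1}|=|U_j|$ at the midpoint of $I_j$.

**Step 2: Each mode overtakes the previous one.** Let $k_j=(m_j\ell_j/\varepsilon)^{1/2}$. Then

$$k_j\ge m_j,\qquad k_j\ge\varepsilon^{-3/8},\qquad k_j\ell_j\ge\varepsilon^{-1/8}.$$

On $I_j$ we have $\sigma_{j+1}\le4k_j^2$, so

$$|\lambda_{j+1}|^2\le4m_j^2+e^4(4k_j^2+\mu)\le225k_j^2.$$

On the same interval, $|\lambda_j|^2\ge\sigma_j\ge Ak_j^2$. For $j\ge1$ this follows from $a_j-a_{j-1}=A\ell_j$, and for $j=0$ from $\sigma_0\ge1/(2\varepsilon)$. By (3.3),

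$$\frac d{d\rho}\log\frac{|U_{j+1}|}{|U_j|}\ge50k_j-30k_j\ge k_j\qquad\text{on }I_j.\tag{5.1}$$

Consider the layers of width $\varepsilon$ at the two ends of $I_j$. Both are at distance at least $\ell_j/4$ from the midpoint. Therefore $|w_{j+1}|\le\delta|w_j|$ on the inner layer, and $|w_j|\le\delta|w_{j+1}|$ on the outer layer.

Moreover, (5.1) gives $|U_{j+1}|\le|U_j|$ on the first half of $I_j$, and $|U_{j+1}|$ decreases afterwards. By induction and Lemma 3.1, all the modes are bounded by one constant on their intervals of admissibility.

**Step 3: Gluing.** Set $\psi_\varepsilon=\operatorname{Re}w_0$ for $\rho\le a_0$. For $0\le j<j_*$, continue outwards as follows.

- On the inner layer of $I_j$, apply Proposition 4.2 with $(w,\tilde w)=(w_j,w_{j+1})$ and $\chi$ going from $0$ to $1$.
- Between the two layers, take $\psi_\varepsilon=\operatorname{Re}(w_j+w_{j+1})$.
- On the outer layer, apply Proposition 4.2 with $(w,\tilde w)=(w_{j+1},w_j)$ and $\chi$ going from $1$ to $0$.
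- On $[a_j+\ell_j,a_{j+1}]$, take $\psi_\varepsilon=\operatorname{Re}w_{j+1}$.

For $\rho\ge a_{j_*}$, take $\psi_\varepsilon=\zeta(\rho)\operatorname{Re}w_{j_*}$. Here $\zeta$ is a fixed cut-off, equal to $1$ for $\rho\le5/2$ and to $0$ for $\rho\ge11/4$. Outside the layers, set $H_\varepsilon=0$. The pieces join smoothly.

The residual is at most $Ce^{-1/\varepsilon}$ in the layers. Elsewhere it vanishes, except where $\zeta$ varies. Since $m_{j_*}\ge1/(8A\varepsilon)$ and $|\lambda|^2\ge m^2-C$, the last mode has $p_1\ge c/\varepsilon$ on $[2,3]$. Hence

$$|U_{j_*}|+|U_{j_*}'|\le C\varepsilon^{-1}e^{-c/(2\varepsilon)}\qquad\text{on }[5/2,3].$$

This proves property 2, with a smaller $c$. Property 3 follows from Proposition 4.2, because the layers are disjoint. ∎

## 6. Proof of main results

### 6.1. Proof of Theorem 1.1

**Step 1: The upper bounds.** The first bound follows from (2.3) and monotonicity in $T$.

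For the second, let $T\ge4$ and $O=\|\varphi\|_{L^2(\omega_T)}$. Apply (2.3) on $(T-1,T)$, and then (2.2). For $t\le T/2$,

$$\|\varphi(t)-\bar\varphi\|\le\exp\Big(\frac{C_1}\varepsilon-\frac{c_\Omega\varepsilon T}4\Big)O.$$

If $T\ge C\varepsilon^{-2}$ with $C$ large, the exponent is at most $-c_\Omega\varepsilon T/8\le-\sqrt T$. Thus $\|\varphi(t)-\bar\varphi\|\le T^{-1/2}O$ on $[0,T/2]$. Taking norms on $\omega\times(0,T/2)$ gives $|\bar\varphi|(|\omega|T/2)^{1/2}\le2O$. Hence $\|\varphi(0)\|\le CT^{-1/2}O$, which proves part 1.

**Step 2: The velocity.** Assume (G) and let $d'=\lfloor d/2\rfloor$. Group the first $2d'$ coordinates into pairs $x^1,\dots,x^{d'}\in\mathbb R^2$. After a translation, choose $R>0$ so that the closed polydisc $\{|x^i|\le e^5R\text{ for all }i\}$ lies in $\Omega\setminus\overline\omega$ if $d$ is even, and in $D$ if $d$ is odd.

Let $\mathcal C$ be this polydisc, multiplied by $(z_-,z_+)$ if $d$ is odd. Then $d_0=\operatorname{dist}(\mathcal C,\omega)>0$. The functions below are defined on $\mathcal C$ and extended by zero to $\Omega$.

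Fix $\vartheta\in C_c^\infty(\{|x|<e^5\})$ in the plane, equal to $1$ for $|x|\le e^4$. For a constant $\kappa>0$, put

$$\tilde\varepsilon=\frac\varepsilon{\kappa R^2},\qquad v=Vx^\perp+\nabla^\perp H_{\tilde\varepsilon}.$$

Define the $i$-th pair of components of $\mathbf B_\varepsilon$ by

$$\mathbf B_\varepsilon^i(x,t)=-\kappa R\,v(x^i/R,-\kappa t)\prod_{k\ne i}\vartheta(x^k/R).$$

If $d$ is odd, the last component is zero.

Write $\mathbf B_\varepsilon=\mathbf B_0+\mathbf b_\varepsilon$, where the steady field $\mathbf B_0$ comes from $Vx^\perp$. Both fields are smooth, divergence free and tangential. Both vanish on the core

$$\mathcal C_0=\{x\in\mathcal C:|x^i|<R\text{ for all }i\}.$$

Fix $\kappa$ so that $\mathbf B_0\in\mathcal B_{M/2}$. By Proposition 5.1, for each $k$ and all sufficiently small $\varepsilon$,

$$\|\mathbf b_\varepsilon\|_{C^k}\le\exp(-\varepsilon^{-1/10}).\tag{6.1}$$

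In particular, $\mathbf B_\varepsilon\in\mathcal B_M$ for small $\varepsilon$.

**Step 3: An approximate solution.** Let $\mu'=d'\mu/R^2$, where $\mu$ corresponds to $\tilde\varepsilon$, and define

$$\Psi(x,t)=\prod_{i=1}^{d'}\psi_{\tilde\varepsilon}(x^i/R,-\kappa t),\qquad\Phi=e^{-\varepsilon\mu'(T-t)}\Psi.$$

Then $|\Psi|\le C$, $\partial_{\mathbf n}\Phi=0$, and $\Phi=0$ on $\omega$. All the factors $\vartheta$ equal $1$ on the support of $\Phi$.

Applying $\partial_t+\varepsilon\Delta+\mathbf B_\varepsilon\cdot\nabla$ to $\Phi$ therefore gives a sum of $d'$ terms. In each term, one factor $\psi_{\tilde\varepsilon}$ is replaced by $-\kappa$ times the residual of Proposition 5.1. Hence there is $c_1>0$ such that

$$\|(\partial_t+\varepsilon\Delta+\mathbf B_\varepsilon\cdot\nabla)\Phi(t)\|\le Ce^{-4c_1/\varepsilon},\qquad t\le T.\tag{6.2}$$

On $\mathcal C_0$, the function $\Psi$ is a product of the explicit Bessel modes of Lemma 3.1. Fix a nonzero $\varrho_0\in C_c^\infty((0,1);[0,1])$ and let $\varrho=\prod_i\varrho_0(|x^i|/R)$. Since $\nu\to\nu_*$, integration in the angles gives, uniformly in $t$ and $\varepsilon$,

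$$\int_\Omega\varrho\,\Psi(t)^2\,dx\ge c.\tag{6.3}$$

The explicit formula also gives $\|\Delta(\varrho\Psi(t))\|\le C$.

**Step 4: Conclusion.** Take $T=c_2\varepsilon^{-2}$, with $c_2>0$ fixed so that $\mu'c_2\le c_1$. Let $\varphi$ solve (1.2) with $\mathbf B=\mathbf B_\varepsilon$ and $\varphi_T=\Phi(T)$. By (2.1) and (6.2), for small $\varepsilon$,

$$\|\varphi(t)-\Phi(t)\|\le e^{-3c_1/\varepsilon},\qquad0\le t\le T.\tag{6.4}$$

By (6.3), $\|\Phi(0)\|\ge ce^{-c_1/\varepsilon}$. Therefore

$$\|\varphi(0)\|\ge\tfrac c2e^{-c_1/\varepsilon},\qquad\|\varphi\|_{L^2(\omega_T)}\le\sqrt T\,e^{-3c_1/\varepsilon}.$$

Thus $\mathcal K(\varepsilon,T,\mathbf B_\varepsilon)\ge e^{c_1/\varepsilon}$ for small $\varepsilon$. Monotonicity in $T$ completes the proof. ∎

### 6.2. Proof of Theorem 1.2

**Step 1: The velocity.** We place the perturbations $\mathbf b_\varepsilon$ on successive time intervals. Start from $t_1=1$. Given $t_n$, choose $\varepsilon_n$ so small that (6.1) holds with $k=n$, and

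$$T_n:=c_2\varepsilon_n^{-2}>t_n+1,\qquad t_n^2\le|\log\varepsilon_n|.$$

Then set $t_{n+1}=T_n+3$. The sequence $\varepsilon_n$ decreases to zero.

Let $\zeta_n\in C_c^\infty(t_n-1,T_n+1)$ equal $1$ on $[t_n,T_n]$, with each derivative bounded independently of $n$. Their supports are disjoint. Define

$$\mathbf B=\mathbf B_0+\sum_{n\ge1}\zeta_n(t)\,\mathbf b_{\varepsilon_n}.$$

This field is smooth, and belongs to $\mathcal B_M$ if $\varepsilon_1$ is small. On the support of $\zeta_n$ we have $t\le C\varepsilon_n^{-2}$. By (6.1), each derivative of $\mathbf B-\mathbf B_0$ is $O(\exp(-ct^{1/20}))$. This proves assertion 1.

**Step 2: The solution on $[t_n,T_n]$.** Let $\varepsilon=\varepsilon_n$ and $T=T_n$. Take $\Phi,\Psi$ as in Section 6.1, and let $\varphi$ solve (1.2) with $\varphi_T=\Phi(T)$. On $[t_n,T]$ we have $\mathbf B=\mathbf B_\varepsilon$, so (6.4) holds there. Moreover,

$$\Phi(t_n)=E\,\Psi(t_n),\qquad E=e^{-\varepsilon\mu'(T-t_n)}\ge e^{-c_1/\varepsilon}.$$

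**Step 3: The solution on $[0,t_n]$.** Let $\varphi_1$ solve the adjoint equation on $[0,t_n]$ with $\varphi_1(t_n)=\Phi(t_n)$. By (2.1) and Lemma 2.1, on this interval,

$$\|\varphi-\varphi_1\|\le e^{-3c_1/\varepsilon},\qquad\|\varphi_1\|\le CE,\qquad\|\varphi_1\|_{L^2(\omega)}\le CE\exp\Big(-\frac{d_0^2}{4\varepsilon t_n}\Big).$$

The function $f=\varrho\Psi(t_n)$ satisfies the Neumann condition, and $\mathbf B$ vanishes on its support. Hence

$$\Big|\frac d{dt}\int_\Omega\varphi_1f\Big|=\varepsilon\Big|\int_\Omega\varphi_1\Delta f\Big|\le C\varepsilon E.$$

By (6.3), $\int_\Omega\varphi_1(0)f\ge(c-C\varepsilon t_n)E$. Since $\varepsilon t_n\to0$, it follows that $\|\varphi(0)\|\ge c'E$ for large $n$, with $c'>0$ fixed.

Combining the estimates on the two intervals, we obtain for large $n$

$$\frac1{\mathcal K(\varepsilon,T,\mathbf B)}\le C\sqrt T\,e^{-2c_1/\varepsilon}+C\sqrt{t_n}\exp\Big(-\frac{d_0^2}{4\varepsilon|\log\varepsilon|^{1/2}}\Big)\le\exp\Big(-\frac1{\varepsilon|\log\varepsilon|}\Big).$$

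Drop the first terms of the sequence $(\varepsilon_n)$ from the statement, and use monotonicity in $T$. ∎

### 6.3. Proof of Proposition 1.3

We use the classical Carleman estimate for the Neumann heat equation [6, Theorem 1]. If $\partial_tz+\Delta z=f$ in $\Omega\times(0,S)$ and $\partial_{\mathbf n}z=0$, then for $s\ge s_0(S+S^2)$,

$$\int_{\Omega\times(0,S)}e^{-2s\alpha}(s\xi)^3|z|^2\le C\int_{\Omega\times(0,S)}e^{-2s\alpha}|f|^2+C\int_{\omega\times(0,S)}e^{-2s\alpha}(s\xi)^3|z|^2.$$

Here $t(S-t)\alpha$ and $t(S-t)\xi$ lie between positive constants, and all constants depend only on $\Omega,\omega$. The estimate applies to complex $z$ by taking real and imaginary parts.

Suppose that $f=iqz$, with $q$ real and $|q|\le q_0$, where $q_0\ge1$. Choose $S=q_0^{-2/3}$ and $s=s_2S$. Then $(s\xi)^3\ge cs_2^3q_0^2$, so the term containing $f$ is absorbed when $s_2$ is a large constant. Since $\|z(t)\|$ is nondecreasing,

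$$\|z(0)\|\le\exp(Cq_0^{2/3})\,\|z\|_{L^2(\omega\times(0,S))}.\tag{6.5}$$

The angular Fourier components $\varphi_m$ of a solution of (1.2) are orthogonal in $L^2(\Omega)$ and in $L^2(\omega)$. They solve

$$\partial_t\varphi_m+\varepsilon\Delta\varphi_m+imV\varphi_m=0.$$

Let $T\ge2/\varepsilon$. Rescale time by $\varepsilon$, and apply (6.5) on $(T-S/\varepsilon,T)$ with $q_0=1+|m|\|V\|_\infty/\varepsilon$. On $(0,T/2)$, use the dissipation given by $\|\nabla\varphi_m\|^2\ge cm^2\|\varphi_m\|^2$. We get

$$\|\varphi_m(0)\|\le C\exp\big(C(|m|/\varepsilon)^{2/3}-c\varepsilon m^2T\big)\|\varphi_m\|_{L^2(\omega_T)}.$$

If $T\ge C\varepsilon^{-5/3}$ with $C$ large, the exponent is nonpositive for every $m\in\mathbb Z$. Summing the squares proves the proposition. ∎

## 7. Open problems

- Remove condition (G) in odd dimensions. Our construction confines two variables at a time, and does not cover the ball of $\mathbb R^3$.
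- Determine the worst-case time for steady incompressible velocities, and for analytic ones. Our perturbations depend on time and have compact support.
- Decide whether one fixed velocity can require a time of order $\varepsilon^{-2}$ for all small $\varepsilon$. Theorem 1.2 gives this only along a sequence.
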